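# EXACT SELECTION AND EFFICIENT ESTIMATION VIA A CORRECTED ADAPTIVE LASSO FOR HIGH-DIMENSIONAL CURRENT STATUS DATA UNDER THE ADDITIVE HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Wang [1] proved an oracle property of the adaptive Lasso for the additive hazards model with current status data. In their result the number $p$ of covariates is fixed, and the monitoring time is independent of the covariates or follows a Cox model. We construct a bias-corrected adaptive Lasso that needs neither restriction. We assume conditionally independent monitoring, bounded follow-up, bounds on the cumulative hazard and its two components, and nondegenerate sub-Gaussian covariates. With suitable tuning constants, the method selects the true model with probability tending to one whenever every nonzero coefficient exceeds a sufficiently large constant times $\sqrt{\log(p\vee n)/n}$ in absolute value. No separate condition on dimension or sparsity is required. Every linear contrast of the nonzero coefficients is asymptotically normal, with variance at most the semiparametric bound for the true submodel. A lower bound shows that this signal order is optimal when the number of irrelevant covariates is at least a power of $n$.

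**Keywords:** Additive hazards model; current status data; adaptive Lasso; oracle property; bias correction; semiparametric efficiency

**2010 MR Subject Classification:** 62N02; 62J07; 62G20

## 1 Introduction

In many tumorigenicity experiments and cross-sectional surveys, a subject is examined only once, and the examination reveals whether the event of interest has already happened. Observations of this form are called current status data. When many covariates are recorded, one wishes to find those that affect the failure time and to estimate their effects as accurately as if they had been known in advance. A procedure that does both is said to have the oracle property.

Zou [2] established this property for the adaptive Lasso, and Zhang and Lu [3] carried it over to the Cox model with right censoring. Lin and Lv [4] treated the high-dimensional additive hazards model with right censoring, where a quadratic loss is available. For interval-censored data under the Cox model, Zhao et al. [5] allowed $p$ to diverge more slowly than $n$. Pak et al. [6] allowed $\log p=O(n^c)$ with $c<1$, but required the number and the values of the nonzero coefficients to stay fixed.

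For the additive hazards model with current status data, Zhang and Wang [1] penalized the partial likelihood of Lin, Oakes and Ying [7]. Their Theorem 3.2 gives sparsity and asymptotic normality for fixed $p$ and fixed coefficients. It requires the monitoring time to be independent of the covariates or to follow a Cox model, and the partial likelihood is not efficient. Efficient estimators in fixed dimension, without selection, were studied by Ghosh [8], Martinussen and Scheike [9] and Lu and Song [10].

We construct a different adaptive Lasso estimator and, under conditions (C1)–(C3) below, improve the oracle theorem of [1] in three respects.

1. No model or smoothness is assumed for the monitoring time given the covariates. Its law may have atoms, and its support may extend down to zero.
2. The only growth condition is that the smallest nonzero coefficient be at least a large constant times $\sqrt{\log(p\vee n)/n}$. The number $q$ of nonzero coefficients may therefore be of order $n/\log(p\vee n)$.
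3. Throughout this range, every contrast is asymptotically normal with variance at most the semiparametric bound for the true submodel.

To our knowledge, no earlier oracle theorem for current status data covers this range. The difficulty is that the estimating equations are nonlinear. Their solutions can have bias of order $q/n$, which matters for both selection and inference once $q$ is much larger than $\sqrt n$. For general $Z$-estimators, Lin et al. [11] showed that the jackknife handles dimensions up to nearly $n^{2/3}$.

We use a correction of order $\log n$, which draws on several earlier ideas. Higher-order corrections are developed by Robins et al. [12], Taylor expansions evaluated on independent subsamples by Koltchinskii and Li [13], and expansions of logarithmic order by Chang and Kuchibhotla [14]. Bonhomme et al. [15] index corrections for moment equations by rooted trees. We need exponential deviation bounds for such a correction, strong enough to let it be applied repeatedly to models selected from the same data. The reweighting argument is adapted from Zhang [16] and Fan et al. [17]. Pairwise removal of the baseline is in the spirit of Honoré and Powell [18], and the exponential pairwise loss is familiar from ranking [19]. The curvature argument follows Negahban et al. [20], and cross-fitting goes back to Schick [21].

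Section 2 gives the model and the loss. Section 3 defines the estimator and proves its properties. Section 4 discusses computation, and Section 5 concludes.

## 2 Notations and Models

### 2.1 Model and Conditions

Let $T$ be the failure time, $C$ the monitoring time and $Z(\cdot)$ a $p$-dimensional covariate process. We assume that $T$ and $C$ are independent given $Z(\cdot)$, and that $T$ has hazard $\lambda_0(t)+\beta_0'Z(t)$ with $\lambda_0\ge0$. Put $\delta=I(T\ge C)$, $X=\int_0^CZ(t)\,dt$ and $\Lambda_0(t)=\int_0^t\lambda_0$. The data are $n$ independent copies of $(C,\delta,X)$, and

$$\pi:=P(\delta=1\mid C,X)=G(C)e^{-\beta_0'X},\qquad G=e^{-\Lambda_0}.\tag{2.1}$$

The law of the data, including $p$ and $\beta_0$, may change with $n$. For fixed constants $M\ge1$ and $\tau$, we assume the following.

**(C1)** $\Lambda_0(\tau)\le M$, and almost surely $0<C\le\tau$, $|\beta_0'X|\le M$ and $\Lambda_0(C)+\beta_0'X\ge C/M$.

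**(C2)** $E\exp\{(u'X)^2/(MC)^2\}\le2$ for every unit vector $u$.

**(C3)** $E\operatorname{Var}(u'X\mid C)\ge1/M$ for every unit vector $u$.

The last inequality in (C1) holds if the hazard is at least $1/M$. For time-independent covariates, (C2) says that $Z$ is sub-Gaussian.

Let $S$ be the support of $\beta_0$, and write

$$q=|S|\ge1,\qquad \ell=\log(p\vee n),\qquad d=q+\log n.$$

Norms are Euclidean or operator norms unless marked otherwise, and $\|v\|_{(k)}=\max_{|H|\le k}\|v_H\|$. Generic constants $c>0$, and the constants hidden in $\lesssim$ and $\asymp$, depend only on $(M,\tau)$. All statements are for sufficiently large $n$.

With $w_0=\pi/(1-\pi)$, define the $q\times q$ matrix $\mathcal I$ by

$$u'\mathcal Iu=\inf_h E\big[w_0\{u'X_S-h(C)\}^2\big].\tag{2.2}$$

This is the usual efficient information when $S$ is known (see [8, 9]). Condition (C1) gives $e^{-2M}\le\pi\le w_0\le M/C$. By (C2) and (C3), the eigenvalues of $\mathcal I$ are therefore $\asymp1$.

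### 2.2 A Stratified Pairwise Loss

Let $\nu=12\lfloor n^{1/3}\rfloor$ and $K=\lfloor(n+1)/(\nu+1)\rfloor$. Rank the first $K(\nu+1)-1$ subjects by $C$, breaking ties at random. Remove those of ranks $b(\nu+1)$, $1\le b<K$, which we call separators. This leaves $K$ consecutive strata of $\nu$ subjects each, and $K\nu/n\to1$.

Using the original order of the subjects, divide each stratum equally among six *folds*. Within each fold and stratum, form disjoint pairs. A *batch* is a collection of these pairs containing equally many from each stratum, and $\mathbb P_N$ denotes the average over a batch of $N$ pairs. For $m\le\lceil\log n\rceil$, a fold can be cut into $m$ disjoint batches with $N\asymp n/m$.

Let $F_C$ be the distribution function of $C$. The ranking is that of
$$V=F_C(C-)+V_0\{F_C(C)-F_C(C-)\},$$
where $V_0$ is an independent uniform variable. The variable $V$ is uniform, $C=F_C^{-1}(V)$, and $(\delta,X)$ is independent of $V$ given $C$.

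The $V$-values of the separators cut $(0,1)$ into intervals $\mathcal V_b$. Given these values, the remaining subjects are independent, and those in stratum $b$ have law $P_b=P(\cdot\mid V\in\mathcal V_b)$. The lengths $|\mathcal V_b|$ are distributed as independent Gamma$(\nu+1)$ variables divided by their sum. Chernoff's bound therefore gives

$$\max_b\big|K|\mathcal V_b|-1\big|\le n^{-1/8}\tag{2.3}$$

with probability tending to one. In the proofs of the upper bounds and limit theorems we condition on arbitrary separators satisfying (2.3). The limits obtained then also hold unconditionally.

Let $\bar E$ denote expectation when $b$ is uniform on $\{1,\dots,K\}$ and two subjects are drawn independently from $P_b$. The second subject is marked by $\dagger$. Thus $E\,\mathbb P_N\xi=\bar E\xi$. By (2.3), the law of one subject under $\bar E$ has density $1+o(1)$ with respect to $P$, uniformly.

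A *weight* is a bounded function $\omega(b,X,X^\dagger)\ge0$, symmetric in its last two arguments. Define

$$D=(X-X^\dagger)/2,\qquad R_\omega(\beta)=\bar E\big[\omega\,\delta\,e^{\beta'D}\big].$$

We omit $\omega$ from the notation when $\omega=1$.

**Lemma 2.1** Assume (C1)–(C3), and let $u,u_1,u_2,\dots$ be unit vectors.

(1) $\bar Ee^{c(u'D)^2}\lesssim1$, and $2\bar E(u'D)^2=K^{-1}\sum_b\operatorname{Var}_b(u'X)\gtrsim1$.

(2) If $\|\beta-\beta_0\|\le1$, then $\bar E|e^{\beta'D}\prod_{l\le j}(u_l'D)/j!|^4\lesssim1$ uniformly in $j\ge0$. On a ball of fixed radius about $\beta_0$, the Hessian $\nabla^2R$ has Lipschitz constant $\lesssim1$ and eigenvalues $\asymp1$.

(3) $\|\nabla R_\omega(\beta_0)\|\lesssim\|\omega\|_\infty n^{-7/12}$.

**Proof** (1) The tail bound follows from (C2) and (2.3). The average variance within strata is at least $\frac12E\operatorname{Var}(u'X\mid V)=\frac12E\operatorname{Var}(u'X\mid C)$.

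(2) Since $|\beta_0'D|\le M$, the $L_8$ norm of $e^{\beta'D}$ is bounded. By Hölder's inequality, the $L_8$ norm of $\prod_{l\le j}u_l'D$ is at most $(c\sqrt j)^j$, and $(c\sqrt j)^j/j!$ is bounded in $j$. This also bounds the second and third derivatives of $R$. Finally, $u'\nabla^2R(\beta_0)u\ge e^{-3M}\bar E(u'D)^2$.

(3) By (2.1) and exchangeability,
$$\nabla R_\omega(\beta_0)=\tfrac12\bar E\big[\omega e^{-\beta_0'(X+X^\dagger)/2}\{G(C)-G(C^\dagger)\}D\big].$$
As $G$ is monotone with values in $[0,1]$, we have $\bar E|G(C)-G(C^\dagger)|\le1/K$. Hölder's inequality with exponents $8/7$ and $8$ gives the bound $c\|\omega\|_\infty K^{-7/8}$. ∎

We use Bernstein's inequality [22, Theorem 2.10] in the following form. If $\bar E|\xi|^i\lesssim i!\,c^i\sigma^{i-2}$ for all integers $i\ge2$, then with probability at least $1-2e^{-x}$,

$$|(\mathbb P_N-\bar E)\xi|\lesssim\sqrt{x/N}+\sigma x/N.\tag{2.4}$$

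That theorem involves only sums of moments, so no bound within individual strata is needed.

Suppose $|H|+x\lesssim N$, $|\xi_1|\lesssim1+|v'D|$ for a fixed unit vector $v$, and $|\xi_2|\lesssim1$. Applying (2.4) on a $1/4$-net of the unit sphere of $\mathbb R^H$ gives, with probability at least $1-4e^{-x}$,

$$\|(\mathbb P_N-\bar E)\xi_1D_H\|+\|(\mathbb P_N-\bar E)\xi_2D_HD_H'\|\lesssim\sqrt{(|H|+x)/N}.\tag{2.5}$$

## 3 Adaptive Lasso Estimation Procedure

### 3.1 The Bias Correction

Let $\tilde\beta$ be a pilot estimate. The Taylor coefficients of $\nabla R_\omega$ at $\tilde\beta$ are

$$r_j^\omega[u_1,\dots,u_j]=\frac1{j!}\bar E\Big[\omega\,\delta e^{\tilde\beta'D}D\prod_{l\le j}u_l'D\Big],\qquad j\ge0.$$

Write $J_\omega=\nabla^2R_\omega(\tilde\beta)$ for the matrix of $r_1^\omega$. Put $Y=\delta\exp\{\min(\tilde\beta'D,M+1)\}$, and let $\hat J$ be the average of $YDD'$ over the pairs of fold 2.

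Let $[y]_\sigma=\max\{-\sigma,\min(y,\sigma)\}$. On a batch of $N$ pairs, and for a parameter $x\ge1$, estimate $r_j^\omega$ by the truncated mean

$$\hat r_j^\omega[u_1,\dots,u_j]=\prod_{l\le j}\|u_l\|\cdot\mathbb P_N\bigg(\omega D\Big[\frac{Y}{j!}\prod_{l\le j}\frac{u_l'D}{\|u_l\|}\Big]_{\sqrt{N/x}}\bigg).\tag{3.1}$$

The value is zero if some $u_l=0$.

Let $B$ be a set containing the support of $\tilde\beta$, and let $Q$ be $\hat J_{BB}^{-1}$ padded with zeros. On vectors supported in $B$, define
$$g_j=-Qr_j\quad(j\ne1),\qquad g_1[u]=u-Qr_1[u].$$
Define $\hat g_j$ in the same way from $\hat r_j$. The equation $\nabla R(\tilde\beta+\theta)_B=0$ then reads $\theta=\sum_jg_j[\theta,\dots,\theta]$, and we solve it by a sum over trees.

All trees are finite, rooted and ordered. If the root of a tree $\alpha$ has subtrees $\alpha_1,\dots,\alpha_j$, with $j\ge0$, set

$$\theta(\alpha)=g_j[\theta(\alpha_1),\dots,\theta(\alpha_j)].\tag{3.2}$$

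A *forest* is a nonempty ordered list of trees. Forests with $m$ nodes are counted by a Catalan number, so there are at most $4^m$ of them.

Fix $t\ge1$. For a forest $(\alpha_1,\dots,\alpha_j)$ with $m\le\lceil\log n\rceil$ nodes, cut fold 3 into $m$ batches and give one to each node. Compute $\hat\theta(\alpha_l)$ by (3.2), replacing the map at each node by its estimate on that node's batch, with $x=t+3m$. Define

$$\check\beta=\tilde\beta+\sum_\alpha\hat\theta(\alpha),\qquad \hat\Delta^\omega=\sum_{(\alpha_1,\dots,\alpha_j)}\hat r_j^\omega[\hat\theta(\alpha_1),\dots,\hat\theta(\alpha_j)].\tag{3.3}$$

The first sum is over one-tree forests and the second over all forests, in both cases with at most $\lceil\log n\rceil$ nodes. The outer map $\hat r_j^\omega$ uses all pairs of fold 4, again with $x=t+3m$.

### 3.2 The Estimator

Let $\lambda_n=c_\lambda\sqrt{\ell/n}$, and let $a>0$ be a second tuning constant. For a convex function $F$ and a set $A$, an *update* computes

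$$\beta^+\in\arg\min_\beta\Big\{F(\beta)+\lambda_n\sum_{i\notin A}|\beta_i|\Big\},\qquad A^+=\{i:|\beta_i^+|>a\lambda_n\},\tag{3.4}$$

and replaces $A$ by $A^+$. This is an adaptive Lasso with zero-one weights determined by the preceding fit.

**Step 1 (initial selection).** Let $\hat R(\beta)$ be the average of $\delta e^{\beta'D}$ over the pairs of fold 1. Starting from $A=\emptyset$, perform $\lceil\log_2n\rceil+1$ updates with $F=\hat R$. Call the final set $A_0$. Let $\tilde\beta$ be the final $\beta^+$ with its coordinates outside $A_0$ set to zero.

**Step 2 (corrected selection).** Start from $A=A_0$ and $k=k_0:=\lceil2|A_0|/\ell\rceil$. While $k>1$, do the following. Replace $k$ by $\lceil k/2\rceil$, compute (3.3) with $B=A\cup A_0$, $t=6k\ell$ and $\omega=1$, and update $A$ using

$$F(\beta)=(\hat r_0+\hat\Delta)'(\beta-\check\beta)+\tfrac12(\beta-\check\beta)'\hat J(\beta-\check\beta).\tag{3.5}$$

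Here $\hat r_0$ uses fold 4 and $x=t$. Call the final set $\hat S$.

**Step 3 (efficient refit).** Now let $\tilde\beta$ minimize $\hat R$ over vectors supported in $\hat S$, and recompute $Y$ and $\hat J$. Put $L=\log\log n$ and $W(y)=\min\{y/(1-y),L\}$, with $W(1)=L$. In stratum $b$, define:

- $\tilde G_b$, the fold-2 average of $\delta\exp\{\min(\tilde\beta'X,M)\}$;
- $\tilde\pi$, the projection of $\tilde G_be^{-\tilde\beta'X}$ onto $[e^{-2M},1]$, and $\tilde w=W(\tilde\pi)$;
- $\tilde\mu_b$, the fold-5 average of $\tilde w$.

Use the weight
$$\omega=\frac{\tilde w\tilde w^\dagger}{\tilde\mu_b\sqrt{\tilde\pi\tilde\pi^\dagger}}\lesssim L^2.$$

Let $\hat J_\omega$ be the average of $\omega YD_{\hat S}D_{\hat S}'$ over the pairs of fold 6. Let $\hat U$ be the average of $\omega\delta e^{\tilde\beta'D}D$ over *all* ordered pairs of distinct fold-4 subjects in the same stratum. Compute (3.3) with $B=\hat S$ and $t=L$, and form

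$$\check\beta_{\hat S}-\hat J_\omega^{-1}(\hat U+\hat\Delta^\omega)_{\hat S}.\tag{3.6}$$

Keeping $\hat S$ fixed, carry out Step 3 for the six cyclic relabellings of the folds. The estimator $\hat\beta_n$ is the average of the six vectors (3.6), extended by zero outside $\hat S$. For a contrast $u$, let $\hat\sigma_u^2=u'\hat J_\omega^{-1}u/2$, using the first labelling. If a required minimizer or inverse does not exist, the procedure returns zero.

### 3.3 Theoretical Properties

Put
$$\varepsilon=\eta/\sqrt{\log n},$$
where $\eta>0$ is a sufficiently small constant depending only on $(M,\tau)$. We first bound the error at a single node.

**Lemma 3.1** Assume (C1)–(C3). Fix $\tilde\beta$ with $\|\tilde\beta-\beta_0\|\le\varepsilon$, a weight $\omega$, a set $B$ with $|B|\le3q$, and unit vectors $u,u_1,\dots,u_j$. If $1\le x\lesssim d\lesssim N$, then with probability at least $1-ce^{-x}$,
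$$|u'(\hat r_j^\omega-r_j^\omega)[u_1,\dots,u_j]|\lesssim\|\omega\|_\infty\sqrt{x/N},\qquad \|\hat r_j[u_1,\dots,u_j]_B\|\lesssim1,$$
and, if $j\le1$,
$$\|(\hat r_j-r_j)[u_1,\dots,u_j]_B\|\lesssim\sqrt{d/N}.$$
The constants do not depend on $j$.

**Proof** For small $\eta$, Lemma 2.1(1) gives

$$\bar E\,I\{|(\tilde\beta-\beta_0)'D|>1\}\lesssim e^{-c/\varepsilon^2}\le n^{-4}.\tag{3.7}$$

Outside this event, $Y=\delta e^{\tilde\beta'D}$. By Lemma 2.1(2), using $Y$ in the definition of $r_j^\omega$ changes it by $\lesssim\|\omega\|_\infty n^{-2}$.

Let $f=Y\prod_l(u_l'D)/j!$ and $\sigma=\sqrt{N/x}$, so that $\bar Ef^4\lesssim1$. The truncation bias in any unit direction $u$ is at most $\|\omega\|_\infty\bar E(|u'D|f^2)/\sigma\lesssim\|\omega\|_\infty/\sigma$. Moreover,
$$\bar E\big|u'D\,[f]_\sigma\big|^i\le\sigma^{i-2}\bar E(|u'D|^if^2)\lesssim i!\,c^i\sigma^{i-2}.$$
Thus (2.4) gives the first bound.

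Applying (2.4) to $[f]_\sigma^2$, with scale $\sigma^2$, gives $\mathbb P_N[f]_\sigma^2\lesssim1$. Also $\|\mathbb P_ND_BD_B'\|\lesssim1$ by (2.5). The Cauchy–Schwarz inequality gives the second bound.

For $j\le1$, (2.5) applies with $\xi_1=[f]_\sigma$. Together with the bias bounds, it gives the third. ∎

The next theorem shows that each contrast of $\check\beta$ has a root-$n$ deviation bound whose constants are free of the dimension.

**Theorem 3.1** Assume (C1)–(C3), $\sqrt{d/n}\le\varepsilon$ and $1\le t\le36d$. Let $B,\tilde\beta,\hat J,\omega$ be fixed, or determined by folds other than 3 and 4, on which we condition. Suppose that $\tilde\beta$ is supported in $B$ and
$$|B|\le3q,\qquad\|\tilde\beta-\beta_0\|\le\varepsilon,\qquad\|(\hat J-J)_{BB}\|\le\varepsilon.$$
Then there is a conditionally nonrandom vector $\beta^B$, supported in $B$, with

$$\|\beta^B-\tilde\beta\|\lesssim\varepsilon,\qquad\|\beta^B-\beta_0\|\lesssim\|\beta_{0,B^c}\|+n^{-7/12}.\tag{3.8}$$

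Define $\mathrm{Rem}_\omega$ by

$$r_0^\omega+\hat\Delta^\omega=\nabla R_\omega(\beta^B)+J_\omega(\check\beta-\beta^B)+\mathrm{Rem}_\omega.\tag{3.9}$$

For each conditionally fixed unit vector $u$, with probability at least $1-ce^{-t}$,

$$|u'(\check\beta-\beta^B)|\lesssim\sqrt{t/n},\qquad|u'\mathrm{Rem}_\omega|\lesssim\|\omega\|_\infty\,\varepsilon\sqrt{t/n}.\tag{3.10}$$

**Proof** *The population series.* Lemma 2.1 gives $\|Q\|\lesssim1$. It also gives a constant $\Gamma\ge1$ such that
$$\|g_0\|,\|g_1\|\le\Gamma\varepsilon,\qquad\|g_j\|\le\Gamma\quad(j\ge2).$$
Call a node *small* if it has at most one child. Every tree has more leaves than nodes with two or more children. Hence a forest with $j$ trees and $m$ nodes has at least $(m+j)/2$ small nodes.

It follows that the sum of $\prod_l\|\theta(\alpha_l)\|$ over forests with $m$ nodes is at most $(4\Gamma)^m(\Gamma\varepsilon)^{(m+1)/2}$. These bounds sum to $\lesssim\varepsilon$, and their sum over $m>\lceil\log n\rceil$ is $\lesssim n^{-2}$.

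Set $\beta^B=\tilde\beta+\sum_\alpha\theta(\alpha)$, the sum being over all trees. By absolute convergence and (3.2), $\theta=\beta^B-\tilde\beta$ solves $\theta=\sum_jg_j[\theta,\dots,\theta]$. Thus $\nabla R(\beta^B)_B=0$. In the same way,

$$\nabla R_\omega(\beta^B)=r_0^\omega+\sum_{\text{all forests}}r_j^\omega[\theta(\alpha_1),\dots,\theta(\alpha_j)].\tag{3.11}$$

With $v=\beta^B-\beta_0$, strong convexity and Lemma 2.1(3) give
$$\|v\|^2\lesssim\{\nabla R(\beta^B)-\nabla R(\beta_0)\}'v\lesssim(\|v\|+n^{-7/12})\|\beta_{0,B^c}\|+n^{-7/12}\|v\|.$$
This proves (3.8).

*One estimated forest.* Fix a forest with $j$ trees and $m\le\lceil\log n\rceil$ nodes. Its batches satisfy $\sqrt{d/N}\lesssim\varepsilon\sqrt m\lesssim1$, and $x=t+3m\le39d$. Give each small node the factor $\gamma_m=\Gamma\varepsilon\sqrt m$, and every other node the factor $\Gamma$.

The inputs of a node are independent of its batch. By Lemma 3.1 we may enlarge $\Gamma$ so that, outside an event of probability $cme^{-x}$, the norm of each node's output is at most its factor times the product of the norms of its inputs. The population maps obey the same bounds. We choose $\eta$ so small that $4\Gamma\sqrt{\gamma_m}\le1/2$ for all $m\le\lceil\log n\rceil$.

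For a tree $\alpha$ whose root has subtrees $\alpha_1,\dots,\alpha_i$, multilinearity of $g_i$ gives
$$\begin{aligned}\hat\theta(\alpha)-\theta(\alpha)={}&(\hat g_i-g_i)[\hat\theta(\alpha_1),\dots,\hat\theta(\alpha_i)]\\&+\sum_{l\le i}g_i[\theta(\alpha_1),\dots,\theta(\alpha_{l-1}),\hat\theta(\alpha_l)-\theta(\alpha_l),\hat\theta(\alpha_{l+1}),\dots,\hat\theta(\alpha_i)].\end{aligned}$$

Let $\Phi$ be a fixed real $j$-linear form of norm at most one. Telescope $\Phi$ in the same way and iterate the identity. This writes
$$\Phi[\hat\theta(\alpha_1),\dots,\hat\theta(\alpha_j)]-\Phi[\theta(\alpha_1),\dots,\theta(\alpha_j)]$$
as a sum of $m$ terms, one for each node of the forest. The term for a node has the form $v'(\hat g-g)[\text{inputs}]$.

The vector $v$ involves only population maps and estimated subtrees disjoint from the subtree of that node. Thus $v$ and the inputs are jointly independent of the node's batch. On the event above, the product of their norms is at most the product of the other $m-1$ factors. The first bound of Lemma 3.1, applied conditionally, therefore gives

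$$\big|\Phi[\hat\theta(\alpha_1),\dots]-\Phi[\theta(\alpha_1),\dots]\big|\lesssim m^2\Gamma^m\gamma_m^{(m+j)/2-1}\sqrt{t/n}.\tag{3.12}$$

Applied on fold 4, it gives

$$\big|u'(\hat r_j^\omega-r_j^\omega)[\hat\theta(\alpha_1),\dots]\big|\lesssim\|\omega\|_\infty\Gamma^m\gamma_m^{(m+1)/2}\sqrt{mt/n}.\tag{3.13}$$

The total exceptional probability for this forest is $\lesssim me^{-t-3m}$.

*Summation.* Since $\sum_m m4^me^{-3m}<\infty$, the exceptional probability for all forests together is $\lesssim e^{-t}$. Sum (3.12) over one-tree forests, with $\Phi[v]=u'v$. The series $\sum_mm^2(4\Gamma)^m\gamma_m^{(m-1)/2}$ is bounded, and the omitted trees contribute $\lesssim n^{-2}$. This gives the first bound in (3.10).

By (3.11), $u'\mathrm{Rem}_\omega$ consists of the errors (3.13), the differences (3.12) for $\Phi=u'r_j^\omega$ with $j\ge2$, and an omitted tail $\lesssim\|\omega\|_\infty n^{-2}$. Here $\|u'r_j^\omega\|\lesssim\|\omega\|_\infty$. In each of the first two groups, the exponent of $\gamma_m$ is at least $\max(1,m/2)$. Taking out one factor $\gamma_m=\Gamma\varepsilon\sqrt m$ leaves a bounded series. This gives the second bound. ∎

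We next show that an update halves the bound on the number of selection errors. For constants $\kappa,\rho>0$, say that $F$ is *curved at* $\beta^\circ$ if

$$F(\beta^\circ+v)-F(\beta^\circ)-\nabla F(\beta^\circ)'v\ge\kappa\|v\|^2\quad\text{whenever }\|v\|\le\rho,\ \|v\|_1\le8\sqrt q\|v\|.\tag{3.14}$$

**Lemma 3.2** Let $F$ be convex, differentiable and curved at a vector $\beta^\circ$ supported in $S$. Put $z=\nabla F(\beta^\circ)$ and $c_1=1+3/\kappa$. Suppose $a\ge2c_1$, $3\lambda_n\sqrt q<\kappa\rho$ and $\min_{i\in S}|\beta_{0i}|\ge2a\lambda_n$. Suppose also that, for an integer $1\le k\le q$,

$$|A\triangle S|\le k,\quad\|z_S\|\le\lambda_n\sqrt k,\quad\|z\|_{(k)}\le\tfrac12\lambda_n\sqrt k,\quad\|\beta^\circ-\beta_0\|_{(k)}\le\lambda_n\sqrt k.\tag{3.15}$$

Then (3.4) has a minimizer. Every minimizer satisfies $\|\beta^+-\beta^\circ\|\le3\lambda_n\sqrt k/\kappa$ and

$$|A^+\triangle S|<k/2,\qquad\|\beta_{0,S\setminus A^+}\|\le2c_1\lambda_n\sqrt k.\tag{3.16}$$

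**Proof** Let $H$ consist of $A\setminus S$ and the $k$ indices outside $S$ with the largest $|z_i|$, or all of $S^c$ if there are fewer. Then $|H|\le2k$ and $\|z_H\|\le\lambda_n\sqrt k$. Outside $S\cup H$ we have $|z_i|\le\lambda_n/2$.

Suppose the penalized objective at $\beta^\circ+v$ is no larger than at $\beta^\circ$. The terms involving $z_S$, $z_H$ and the penalty on $S\setminus A$ are each at most $\lambda_n\sqrt k\|v\|$. Hence
$$F(\beta^\circ+v)-F(\beta^\circ)-z'v+\tfrac12\lambda_n\|v_{(S\cup H)^c}\|_1\le3\lambda_n\sqrt k\|v\|.$$
By convexity, $\|v\|_1\le(6\sqrt k+\sqrt{q+2k})\|v\|\le8\sqrt q\|v\|$. If $\|v\|\le\rho$, then (3.14) gives $\|v\|\le3\lambda_n\sqrt k/\kappa<\rho$. The set of all such $v$ is closed, convex and contains zero. It therefore lies in this smaller ball, which proves existence and the first bound.

Consequently $\|\beta^+-\beta_0\|_{(k)}\le c_1\lambda_n\sqrt k$. Every $i\in A^+\triangle S$ has $|\beta_i^+-\beta_{0i}|\ge a\lambda_n$. If there were $\lceil k/2\rceil$ such indices, we would have $a^2/2\le c_1^2$, a contradiction. Finally, $|\beta_{0i}|\le2|\beta_i^+-\beta_{0i}|$ for $i\in S\setminus A^+$, which completes (3.16). ∎

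We can now state the main result.

**Theorem 3.2** Assume (C1)–(C3). Let $c_\lambda$ be a sufficiently large constant depending on $(M,\tau)$, and let $a$ be a sufficiently large constant depending on $(M,\tau,c_\lambda)$. Suppose that

$$\min_{i\in S}|\beta_{0i}|\ge2ac_\lambda\sqrt{\frac{\log(p\vee n)}{n}}.\tag{3.17}$$

Then the following hold as $n\to\infty$.

(1) (Sparsity) $P(\hat S=S)\to1$. In particular, $\hat\beta_{n,S^c}=0$ with probability tending to one.

(2) (Asymptotic normality) For every nonrandom sequence of unit vectors $u\in\mathbb R^S$,
$$\sqrt n\,u'(\hat\beta_{n,S}-\beta_{0,S})/\hat\sigma_u\xrightarrow{d}N(0,1).$$

(3) (Efficiency) $\hat\sigma_u^2\le\{1+o_p(1)\}\,u'\mathcal I^{-1}u$. If $q$ and the law of $(C,\delta,X_S)$ do not change with $n$, then
$$\sqrt n(\hat\beta_{n,S}-\beta_{0,S})\xrightarrow{d}N(0,\mathcal I^{-1}).$$

**Proof** Conditions (C1) and (C3) give $\|\beta_0\|^2\le M^3$. Thus (3.17) implies $\lambda_n\sqrt q\le M^{3/2}/(2a)$. By choosing $a$ large, we can make each of

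$$\lambda_n\sqrt q,\qquad q\ell/n,\qquad c_\lambda\sqrt{d/n}\,/\varepsilon\tag{3.18}$$

smaller than any prescribed positive constant, for large $n$. We use this repeatedly.

**(1)** *Curvature.* By Lemma 2.1(1) and $\pi\ge e^{-2M}$, there is a constant $\rho>0$ such that
$$\bar E[\delta\min\{(u'D)^2,\rho^{-2}\}]\gtrsim1$$
for all unit vectors $u$. Consider the supremum of the absolute deviation of the corresponding fold average, over unit vectors with $\|u\|_1\le8\sqrt q$. Let $\epsilon_i$ be independent random signs. By symmetrization, contraction and (2.4), the expected supremum is
$$\lesssim\sqrt q\,E\Big\|N^{-1}\sum_i\epsilon_iD_i\Big\|_\infty\lesssim\sqrt{q\ell/n}.$$
Changing one pair changes the supremum by at most $\rho^{-2}/N$. By (3.18) and the bounded differences inequality, with probability tending to one, every fold satisfies

$$\inf_{\|u\|=1,\ \|u\|_1\le8\sqrt q}\mathbb P_N[\delta\min\{(u'D)^2,\rho^{-2}\}]\gtrsim1.\tag{3.19}$$

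Since $e^y-1-y\ge\min(y^2,1)/3$, it follows that $\hat R$ is curved at $\beta_0$, with $\kappa$ and $\rho$ depending only on $(M,\tau)$.

*Step 1.* By (2.4), (2.5) and Lemma 2.1(3), with probability tending to one,

$$\|\nabla\hat R(\beta_0)\|_\infty\lesssim\sqrt{\ell/n},\qquad\|\nabla\hat R(\beta_0)_S\|\lesssim\sqrt{d/n}.\tag{3.20}$$

Let $k_*=\lceil q/\ell\rceil$. For large $c_\lambda$, the last three conditions in (3.15) hold with $\beta^\circ=\beta_0$ for every $k\ge k_*$. Apply Lemma 3.2 first with $k=q$, and then repeatedly with $k$ replaced by $\max(\lceil k/2\rceil,k_*)$. At the last update $k=k_*$. Hence $A_0$ satisfies (3.16) with $k=k_*$, and $\|\tilde\beta-\beta_0\|\lesssim\lambda_n\sqrt{k_*}$.

In particular $q/2<|A_0|<3q/2$, so $k_0\ge k_*$. If $k_0=1$, then $\hat S=A_0=S$. Otherwise $\ell<3q$ and $k_0\ell<6q$. Then $k_0\le q$, and $\|\tilde\beta-\beta_0\|\le\varepsilon$ by (3.18). We condition on fold 1 and treat this case.

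*The matrix $\hat J$.* There are at most $(2p)^{3k_0}\le e^{36q}$ sets $H\supset S$ with $|H\setminus S|\le3k_0$. Apply (2.5) with $x=36q+\log n$, and use (3.7) and (3.18). With probability tending to one,

$$\|(\hat J-J)_{HH}\|\le\varepsilon\quad\text{whenever }|H\setminus S|\le3k_0.\tag{3.21}$$

By (3.7), with probability tending to one, $Y\ge\delta e^{-M-1}$ for all pairs in fold 2. Then (3.19) shows that every function (3.5) is curved at every point, after decreasing $\kappa$ if necessary. We now condition on fold 2 as well.

*Step 2 for a fixed set.* Fix $k\le k_0$ and a set $A$ with

$$|A\triangle S|\le k,\qquad\|\beta_{0,S\setminus A}\|\le2c_1\lambda_n\sqrt{2k}.\tag{3.22}$$

Theorem 3.1 applies to $B=A\cup A_0$ and $t=6k\ell$. It gives $\|\beta^B-\beta_0\|\lesssim\lambda_n\sqrt k$. By (3.9), the gradient $y=\nabla F(\beta_0)$ is
$$y=(\hat r_0-r_0)+\mathrm{Rem}+(J-\hat J)(\check\beta-\beta^B)+(J-\hat J)(\beta^B-\beta_0)+\{\nabla R(\beta^B)+J(\beta_0-\beta^B)\}.$$
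By Lemma 2.1 and (3.8), the expression in braces has norm $\lesssim n^{-7/12}+\varepsilon\lambda_n\sqrt k$.

Let $v$ be a conditionally fixed vector with $\|v\|\lesssim1$ and at most $k$ nonzero coordinates outside $S$. Lemma 3.1, (3.10) and (3.21) give, with probability at least $1-ce^{-t}$,

$$|v'y|\lesssim\sqrt{k\ell/n}+\varepsilon\lambda_n\sqrt k.\tag{3.23}$$

Let $Q_S$ be $\hat J_{SS}^{-1}$ padded with zeros, and set $\beta^\circ=\beta_0-Q_Sy$. Then $z=\nabla F(\beta^\circ)=y-\hat JQ_Sy$ has $z_S=0$. For a unit vector $u$ with at most $k$ nonzero coordinates,
$$u'z=(u-Q_S\hat Ju)'y,\qquad u'(\beta^\circ-\beta_0)=-(Q_Su)'y.$$
By (3.21), both are contrasts of the kind covered by (3.23). For large $c_\lambda$ and $n$, both are at most $\lambda_n\sqrt k/4$ in absolute value.

On each set of $k$ coordinates, take a $1/2$-net of the unit sphere with at most $5^k$ points. It follows that (3.15) holds outside an event of probability $c(5p)^ke^{-6k\ell}$.

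*Step 2 for the selected sets.* At most $(2p)^k$ sets satisfy (3.22), and
$$\sum_{k\ge1}(10p^2)^ke^{-6k\ell}\to0.$$
Thus, with probability tending to one, Lemma 3.2 applies simultaneously to all pairs $(k,A)$ satisfying (3.22). This includes the data-dependent sets produced by the procedure.

Indeed, $A_0$ satisfies (3.16) with $k=k_0$, and (3.16) for $k$ implies (3.22) for $\lceil k/2\rceil$. By induction, the last update satisfies (3.16) with $k=1$. Hence $\hat S=S$.

**(2)** By part (1), it suffices to analyze Step 3 with the nonrandom set $S$ in place of $\hat S$. We do not condition on the selection event. All covariate vectors, gradients and matrices below are restricted to $S$.

Curvature and (3.20) show, as in Lemma 3.2, that the new pilot exists and satisfies $\|\tilde\beta-\beta_0\|\lesssim\sqrt{d/n}$ with probability tending to one. By (3.18) and (2.5), the hypotheses of Theorem 3.1 then hold with probability tending to one, for $B=S$ and $t=L$.

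*The weights.* Call a quantity *negligible* if its product with every fixed power of $L$ tends to zero in probability. Both $\varepsilon$ and negative powers of $n$ are negligible. Define
$$w=W(\pi),\qquad\mu_b=E_bw,\qquad h_b=E_b(wX)/\mu_b,$$
$$\mathcal I_n=\bar E[w(X-h_b)(X-h_b)'],\qquad\psi=w(X-h_b)(\delta/\pi-1).$$
The eigenvalues of $\mathcal I_n$ are $\asymp1$. The lower bound follows from $w\gtrsim1$ and Lemma 2.1(1). The upper bound follows from $w\le M/C$ and (C2).

We have $E_b(\delta e^{\beta_0'X})=E_bG(C)$. Replacing $e^{\beta_0'X}$ by $\exp\{\min(\tilde\beta'X,M)\}$ makes an $L_2(\bar E)$ error $\lesssim\varepsilon$. The conditional variance of $\tilde G_b$ is $\lesssim1/\nu$, and $\bar E\{G(C)-E_bG(C)\}^2\le1/K$. Therefore $\bar E|\tilde G_b-G(C)|$ and $\bar E|\tilde\pi-\pi|$ are negligible.

The function $W$ is $(1+L)^2$-Lipschitz, and $\tilde\mu_b$ has conditional variance $\lesssim L^2/\nu$. Hence $\bar E|\tilde w-w|$ and $\bar E|\tilde\mu_b-\mu_b|$ are negligible too. All of $\pi,\tilde\pi,\mu_b,\tilde\mu_b$ are bounded away from zero, and (2.1) gives
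$$\frac{e^{\beta_0'D}}{\sqrt{\pi\pi^\dagger}}=\frac1\pi\sqrt{\frac{G(C)}{G(C^\dagger)}}.$$
It follows that
$$\zeta=\omega e^{\tilde\beta'D}-\frac{ww^\dagger}{\mu_b\pi}$$
has negligible $L_1(\bar E)$ norm. Its $L_8$ norm is $\lesssim L^2$, so by interpolation its $L_4$ norm is negligible.

Since $\bar E[(ww^\dagger/\mu_b)DD']=\mathcal I_n/2$, we conclude from Hölder's inequality, (2.5) and (3.7) that

$$\|J_\omega-\mathcal I_n/2\|\ \text{ and }\ \|\hat J_\omega-\mathcal I_n/2\|\ \text{ are negligible.}\tag{3.24}$$

*The score.* Condition on folds 1, 2, 5 and 6. Let $U_0$ be the statistic $\hat U$ with its kernel replaced by $(ww^\dagger/\mu_b)(\delta/\pi)D$. This kernel has mean zero. The difference $\hat U-r_0^\omega-U_0$ is a centered stratified $U$-statistic with kernel $\zeta\delta D$. Its variance in a unit direction $v$ is $\lesssim\bar E[\zeta^2(v'D)^2]/n=o_p(1/n)$.

By antisymmetry of $D$, replacing $\delta/\pi$ by $\delta/\pi-1$ does not change $U_0$. The resulting kernel equals
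$$\frac\psi2+\frac w2\Big(\frac\delta\pi-1\Big)\Big\{\Big(\frac{w^\dagger}{\mu_b}-1\Big)(X-h_b)-\frac{w^\dagger}{\mu_b}(X^\dagger-h_b)\Big\}.$$
Within each stratum, the second term has mean zero given either subject. Also $|v'h_b|\lesssim LE_b|v'X|$. Its contribution therefore has variance $\lesssim L^6/(K\nu^2)=o(1/n)$ in each unit direction.

Let $\bar\psi_4$ be the average of $\psi$ over fold 4. For every conditionally fixed bounded $v$, we have shown that

$$v'(\hat U-r_0^\omega)=\tfrac12v'\bar\psi_4+o_p(n^{-1/2}).\tag{3.25}$$

Moreover,

$$\bar E\psi\psi'=\bar E[(w^2/w_0)(X-h_b)(X-h_b)']\preceq\mathcal I_n.\tag{3.26}$$

*Linear expansion.* By (3.9), the difference between (3.6) and $\beta_0$ is
$$-\hat J_\omega^{-1}(\hat U-r_0^\omega)+(\beta^S-\beta_0)+\hat J_\omega^{-1}(\hat J_\omega-J_\omega)(\check\beta-\beta^S)-\hat J_\omega^{-1}\{\nabla R_\omega(\beta^S)+\mathrm{Rem}_\omega\}.$$
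By (3.8) and Lemma 2.1, both $\|\beta^S-\beta_0\|$ and $\|\nabla R_\omega(\beta^S)\|$ are $\lesssim L^2n^{-7/12}$. The matrices in this display are conditionally fixed. Hence (3.10) with $t=L$, together with (3.24), shows that every term except the first is $o_p(n^{-1/2})$ in the direction $u$.

By (3.24)–(3.26), the first term in that direction is $-u'\mathcal I_n^{-1}\bar\psi_4+o_p(n^{-1/2})$. The quantities $\mathcal I_n$ and $\psi$ do not depend on the labelling of the folds. Averaging over the six labellings gives

$$u'(\hat\beta_n-\beta_0)=-\frac1{K\nu}\sum_iu'\mathcal I_n^{-1}\psi_i+o_p(n^{-1/2}),\tag{3.27}$$

where the sum is over all subjects in the strata.

*The variance.* Call stratum $b$ *early* if $P_b(C<M/L)>0$. On all other strata $w=w_0$. Every early stratum, except possibly the last, lies in $\{C<M/L\}$. Since $h_b$ minimizes the weighted squared error, for every unit $v$,

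$$\bar E[w\{v'(X-h_b)\}^2;\text{early}]\le\bar E[w_0(v'X)^2;\text{early}]\le M\bar E[C(v'X/C)^2;\text{early}]\lesssim L^{-1}+K^{-1/2}.\tag{3.28}$$

Together with (3.26), this gives $\|\bar E\psi\psi'-\mathcal I_n\|\to0$.

The summands in (3.27) are independent and centered, and their average fourth moment is $\lesssim L^8$. Lyapunov's theorem gives asymptotic normality with variance $u'\mathcal I_n^{-1}u/n$. Finally, (3.24) gives $\hat\sigma_u^2/(u'\mathcal I_n^{-1}u)\to1$ in probability.

**(3)** The infimum in (2.2) is unchanged if $h$ may depend on $V$, because $X$ is independent of $V$ given $C$. For a unit vector $v$, take $h=0$ on early strata and $h=v'h_b$ on the others. By (2.3) and (3.28),
$$v'\mathcal Iv\le v'\mathcal I_nv+o(1)$$
uniformly in $v$. Hence $\mathcal I_n^{-1}\preceq\{1+o(1)\}\mathcal I^{-1}$, which proves the first assertion.

Now suppose that the law of $(C,\delta,X_S)$ is fixed, and fix $v$ and $\epsilon>0$. The measure $E(w_0\mid V=y)\,dy$ is locally finite on $(0,1]$, since $w_0\le M/F_C^{-1}(V)$. Continuous functions with compact support in $(0,1]$ are dense in its $L_2$ space. One such function $h$ therefore satisfies
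$$E[w_0\{v'X-h(V)\}^2]\le v'\mathcal Iv+\epsilon.$$
Replace $h$ on each $\mathcal V_b$ by one of its values there. The resulting step functions converge uniformly to $h$, and eventually vanish on a fixed neighbourhood of zero. Since $w\le w_0$, we obtain $\limsup v'\mathcal I_nv\le v'\mathcal Iv+\epsilon$. Thus $\mathcal I_n\to\mathcal I$, and the Cramér–Wold device completes the proof. ∎

The order of the signal in (3.17) cannot in general be reduced. The argument is the usual application of Fano's inequality to support recovery, as in Wainwright [23].

**Theorem 3.3** There are absolute constants $M_0$ and $c_0>0$ with the following property. Suppose $p-q+1\ge16$ and
$$0<\mu\le\min\Big\{q^{-1/2},\ c_0\sqrt{\log(p-q+1)/n}\Big\}.$$
For every estimator $\tilde S$, there is a model satisfying (C1)–(C3) with $(M,\tau)=(M_0,1)$, and having exactly $q$ nonzero coefficients, all equal to $\mu$, under which $P(\tilde S\ne S)\ge1/2$.

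**Proof** Let $C$ be uniform on $[1/2,1]$ and independent of the time-independent vector $Z$. Let $(Z_1,\dots,Z_{q-1})$ be standard normal, conditioned on $|\sum_{i<q}Z_i|\le\sqrt{q-1}$. Let the remaining coordinates be independent random signs. Take $\lambda_0=3$.

For $j=q,\dots,p$, model $j$ has coefficient $\mu$ on $\{1,\dots,q-1,j\}$ and zero elsewhere. Its hazard lies in $[1,5]$. The vector $Z$ is sub-Gaussian with covariance bounded below, both with absolute constants. Thus (C1)–(C3) hold for an absolute constant $M_0$.

Compare model $j$ with the model obtained by deleting its $j$th coefficient, which is the same for all $j$. Their survival probabilities lie in $[e^{-5},e^{-1/2}]$ and differ by at most $\mu$. The Kullback–Leibler divergence for $n$ observations is therefore at most $cn\mu^2$. By Fano's inequality, the average error probability is at least
$$1-\frac{cn\mu^2+\log2}{\log(p-q+1)}.$$
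This is at least $1/2$ for small $c_0$. ∎

**Remark 3.1** When $p-q\ge n^c$ for some $c>0$ and $q\ell\lesssim n$, the signal orders in Theorems 3.2 and 3.3 agree. The bound $q\ell\lesssim n$ is itself a consequence of (C1), (C3) and (3.17). The design in the last proof, with $\mu=q^{-1/2}$, shows that the hypotheses of Theorem 3.2 can hold with $q$ of order $n/\ell$.

**Remark 3.2** The variance improves even in the fixed-dimensional setting of [1]. Under independent monitoring, the limiting covariance in [1] is $\Omega_1^{-1}$, where the partial likelihood information satisfies
$$u'\Omega_1u=\inf_hE[\pi\{u'X_S-h(C)\}^2].$$
Comparison with (2.2) gives $\mathcal I^{-1}\preceq\pi^*\Omega_1^{-1}$, where $\pi^*=\operatorname{ess\,sup}(1-\pi)<1$. For example, if the conditional probability of failure before monitoring never exceeds $0.2$, every limiting variance is reduced by a factor of at least five.

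## 4 Computational Algorithm

Steps 1 and 2 require $O(\ell)$ convex problems of the form (3.4), and Step 3 requires six unpenalized convex fits. Each problem (3.4) is a smooth convex loss plus a weighted $L_1$ penalty. It can therefore be treated by the ADMM scheme used in [1].

The sums (3.3) involve $O(4^{\log n})=O(n^{1.39})$ forests. No higher-order tensor needs to be stored, since (3.1) uses only inner products with the vectors $D$. Once $Q$ is available, a forest can be evaluated in $O\{(np+|B|^2)\log n\}$ operations. Apart from the convex minimizations, which the theorems take to be exact, the cost is therefore polynomial in $n$ and $p$.

## 5 Concluding Remarks

Under (C1)–(C3), a signal of at least a large constant times $\sqrt{\log(p\vee n)/n}$ suffices for exact selection and for normal inference with variance at most the oracle semiparametric bound. No model for the monitoring time is needed, and only monotonicity and boundedness of the cumulative baseline hazard are used to remove it.

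The results are asymptotic, and we have not studied finite-sample performance. The tuning constants depend on $(M,\tau)$, and the upper and lower signal bounds agree in order but not in their constants. Data-driven tuning and the exact threshold constant are left open.
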